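# Population protocols for exact majority with fast stabilization: number of states versus error probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population protocol, $n$ anonymous nodes meet in uniformly random pairs and update their states. The exact majority problem asks them to decide which of two opinions was initially more frequent, however small the margin. We study deterministic protocols whose nodes know $n$ only up to a polynomial, so one protocol must serve all sizes $\sqrt N\le n\le N$.

Bilke, Cooper, Elsässer and Radzik [2017] gave an $O(\log^2 n)$-time protocol with $O(\log^2 n)$ states which never errs. It is now known that $O(\log n)$ states suffice, and that constantly many suffice if a polynomially small error probability is tolerated. We determine the cost of much smaller error probabilities.

Let $c>0$ be a small constant and $C$ a large one. Suppose that a protocol with $s\le c\log N$ states stabilizes on the correct answer within time $T$ with probability at least $1/2$, where $\log N\le T\le N^c$. We show that on some input it stabilizes on the wrong answer with probability at least $\exp(-2^{O(s)}T\log N)$. We also give, for each $\ell$, a protocol with $O(\ell+\log\log N)$ states which stabilizes in $O(\log^2 n)$ time w.h.p. and errs with probability at most $2\exp(-\Omega(\min\{2^\ell,n\}))$. Hence for $C\log^2N\le T\le N^c$ and error probability $\delta\le\exp(-T^2)$, the optimal number of states is
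$$\Theta\big(\min\{\log\log(1/\delta),\ \log N\}\big).$$

The lower bound rests on showing that a small population imitates a scaled-down run of a large one with non-negligible probability.

## 1 Introduction

A *population protocol* [2] has a set $Q$ of $s$ states, a deterministic transition function $Q\times Q\to Q\times Q$, and an output for each state. In every *step*, an ordered pair of distinct nodes is drawn uniformly at random and the transition function is applied to their states. The protocol is *symmetric* if the order of the pair is irrelevant. (Parallel) *time* is the number of steps divided by the number $n$ of nodes.

A *configuration* is a vector in $\mathbb N^Q$ counting the nodes in each state. It is *stable with output $A$* if all nodes output $A$ in every configuration reachable from it, and likewise for $B$. A run *stabilizes* when it enters a stable configuration.

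In *exact majority*, $a_0$ nodes start in state $A$ and $b_0$ in state $B$, with *margin* $\mu=|a_0-b_0|\ge1$. The *error probability* on an input is the probability that the protocol never stabilizes on the majority opinion. A slow run with the right outcome is therefore not an error.

As in [6], the nodes are given only a polynomial upper bound $N$ on $n$. The protocol may depend on $N$ and is used for all $\sqrt N\le n\le N$. Throughout, $N$ is sufficiently large and $\log$ has base 2. By *w.h.p.* we mean with probability at least $1-n^{-\alpha}$ for any fixed $\alpha$, on which other constants may depend.

### 1.1 Previous work

The four-state protocol [10, 14] is symmetric and never errs, but it is slow for small margins. Angluin, Aspnes and Eisenstat [3] obtained polylogarithmic time by alternately canceling and doubling votes. Their protocol has constantly many states, needs a leader, and errs with polynomially small probability.

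Bilke *et al.* [6] removed both the leader and the error. Their nodes count the $\Theta(\log n)$ phases, compare their counts, and fall back on the four-state protocol after any inconsistency. This takes $O(\log^2n)$ states and $O(\log^2 n)$ time. They point out that their correctness requirement forbids even an exponentially small probability of a wrong answer. We ask how many states can be saved by allowing one.

Alistarh, Aspnes and Gelashvili [1] reduced the number of states to $O(\log n)$, and Doty *et al.* [9] reduced the time to $O(\log n)$ as well. It is proved in [1] that protocols which never err and stabilize in expected time $n^{1-\Omega(1)}$ need $\Omega(\log n)$ states, under two assumptions. The protocol must also work in smaller populations, and it must be *output dominant*: changing the counts of the states present in a stable configuration cannot reverse the decision. That proof exhibits a wrong execution by prescribing all of its steps. It does not exclude an error probability such as $e^{-\sqrt n}$.

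With polynomially small error, far fewer states suffice. Berenbrink *et al.* [5] count phases modulo a constant and use $O(\log\log n)$ states. Kosowski and Uznański [13] use $O(1)$ states and coin tosses, and all state changes cease within polylogarithmic time. Both papers also give error-free $O(\log\log n)$-state protocols whose outputs become correct in polylogarithmic time, without fast stabilization. Lower bounds such as ours must therefore concern stabilization.

### 1.2 Our contributions

Theorem 1 shows that it is enough to count the first $\ell$ phases exactly and the later ones modulo 5. The error probability then falls doubly exponentially in $\ell$, until it is exponentially small in $n$, and the time stays $O(\log^2 n)$ w.h.p. The clock itself is only guaranteed to work w.h.p. What we prove is that it is extremely unlikely to make many mistakes unnoticed.

Theorem 2, our main result, shows that doubly exponential decay is the best possible. An $s$-state protocol which stabilizes correctly in time $T$ with probability at least $1/2$ errs on some input with probability at least $\exp(-2^{O(s)}T\log N)$, provided $s\le c\log N$ and $\log N\le T\le N^c$. We assume neither symmetry nor output dominance. We do use the polynomial range of population sizes, and we claim nothing about protocols designed for one exact $n$.

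The two bounds match for $C\log^2N\le T\le N^c$ and $\delta\le\exp(-T^2)$ (Corollary 1). For the time bound $T=C\log^2N$ they give, for example:

| Error probability | Optimal number of states |
|---|---|
| $\exp(-\log^kN)$, constant $k>4$ | $\Theta(\log\log N)$ |
| $\exp(-2^{\sqrt{\log N}})$ | $\Theta(\sqrt{\log N})$ |
| $\exp(-N^{\gamma})$, constant $\gamma>0$ | $\Theta(\log N)$ |

Thus allowing an exponentially small error saves at most a constant factor in the number of states. We know of no earlier bounds of this kind.

## 2 Exact majority in $O(\log^2n)$ time with $O(\ell+\log\log N)$ states

Canceling, doubling, the consistency test and the back-up follow [3, 6]. The clock is a symmetric variant of the junta clock of Gąsieniec and Stachowiak [11], with the states used to select the junta recycled as in [5]. The new parts are the shape of the phase counter and the analysis of the error.

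Each node has a *vote* in $\{A,B,\emptyset\}$, initially its input, and a *verdict* in $\{A,B,\emptyset\}$, initially $\emptyset$. It has three flags *doubled*, *fail* and *junta*, initially false. It also runs the four-state protocol in parallel. A node outputs its verdict if it has one and has not failed. Otherwise it uses the output of the four-state protocol.

The *clock* of a node is a pair (*phase*, *tick*), initially $(0,0)$. The tick runs through $0,\dots,2k-1$ in each phase, where $k$ is a large constant. The first $k$ ticks form the *canceling stage* and the others form the *doubling stage*. The phase runs through
$$0\to1\to\dots\to\ell\to\ell+1\to\dots\to\ell+4\to\ell\to\ell+1\to\cdots .$$
Two phases are *consistent* if they are equal or one is the successor of the other. Clocks with consistent phases are compared in the obvious way.

**Algorithm 1.** Two interacting nodes apply the first case that fits.

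1. If one has failed, or their phases are inconsistent, or the verdict of one opposes the vote or verdict of the other, then both fail.
2. If one has a verdict, then both take this verdict. Their votes and clocks do not change.
3. Otherwise they do the following, in order.
   - If they are in the canceling stage of the same phase and have opposite votes, both votes become $\emptyset$.
   - If they are in the doubling stage of the same phase, exactly one has a vote, and that vote is not doubled, then both get this vote and set *doubled*.
   - If their clocks differ, the node behind copies the other clock. If the clocks are equal, each of the two that belongs to the junta advances by one tick.
   - A node whose phase changes clears *doubled*. However, if it holds an undoubled vote, it keeps its old clock and takes that vote as its verdict.

To select the junta, each node starts *active* at *level* 0. An active node at level 0 moves to level 1 if the node it meets is also active at level 0. An active node at level $i\ge1$ moves to level $i+1$ if the node it meets has level at least $i$. An active node which does not move up becomes inactive.

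On reaching level $L=\lfloor\log\log N\rfloor-4$, a node becomes inactive and belongs to the junta from the next step on. When its clock leaves $(0,0)$, a node becomes inactive at level 0 and keeps its *junta* flag. The number of states is therefore $O(\ell+L)$.

**Lemma 1.** *There is a constant $\gamma>0$ such that w.h.p. the junta becomes non-empty within $O(n\log n)$ steps and never has more than $n^{1-\gamma}$ members.*

For the running time we analyse the *unbounded version* of the protocol, in which the phase is an unbounded integer. It behaves like the real protocol as long as all phases lie within two consecutive values. In this version, put $c(v)=2k\cdot\text{phase}+\text{tick}$, and let $t_j$ be the first step after which some node has $c(v)\ge j$.

**Lemma 2.** *There is a constant $C_0$ such that, for every constant $C_1$ and all large enough $k$, w.h.p. the following hold for all $j\le n$ with $t_j<\infty$.*

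*(a) $t_{j+k-1}>t_j+C_1n\log n$.*

*(b) Unless a node has failed or taken a verdict by then, all nodes have $c(v)\ge j$ at step $t_j+C_0n\log n$, and some node has $c(v)>j$ at step $t_j+2C_0n\log n$.*

The error bound does not use these two lemmas. It rests on the next one, which holds however badly the clock behaves.

**Lemma 3.** *Let each node hold a residue modulo 5, initially 0. In each step, each of the two participants may add 1 to its residue, by any rule depending on the history. Call a meeting of two residues differing by $\pm2$ an alarm. Let $0<\lambda\le n/2000$.*

*With probability at least $1-2e^{-\lambda}$, either an alarm occurs at some step, or each node can be given at all times an integer lift of its residue such that:*

*(a) all lifts start at 0 and are always at least $-4$;*

*(b) nodes with equal residues have equal lifts;*

*(c) apart from at most $200\lambda$ changes of individual lifts, called slips, a lift changes only by increasing by 1 together with its residue.*

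After $\ell$ phases the margin has grown to $2^\ell\mu$ votes, and each slip corrupts only $O(1)$ votes of that weight. This gives the following theorem. All proofs are in the Appendix.

**Theorem 1.** *For every $\ell\ge1$, the protocol is symmetric and has $O(\ell+\log\log N)$ states. On every input with $\sqrt N\le n\le N$ nodes and margin $\mu$, it stabilizes on the correct answer in $O(\log n\log(2n/\mu))$ time w.h.p., and its error probability is at most*
$$2\exp\big(-\min\{2^{\ell-12}\mu,\ n/2000\}\big).$$
*If $\ell=\lceil\log N\rceil+3$ and a node entering phase $\ell$ fails, then the same time bound holds with error probability 0.*

## 3 A lower bound of $\exp(-2^{O(s)}T\log N)$ on the error probability

Let $c>0$ be a sufficiently small absolute constant, and assume
$$s\le c\log N,\qquad \log N\le T\le N^c,\qquad 1\le\mu\le N^c. \tag{1}$$
We may take $T$ to be an integer. Let $x$ be the input with $N$ nodes and $x(A)-x(B)\in\{1,2\}$. Suppose that from $x$ the protocol stabilizes on $A$ within time $T$ with probability at least $1/2$.

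We take a run from $x$, the *reference run*, ending in a stable configuration $y$. Every configuration $y'\le y$ is also stable with output $A$, since the additional nodes of $y$ can stay idle. We lead a population of about $\varepsilon N$ nodes, where $\varepsilon=N^{-0.4}$, from an input with majority $B$ to such a $y'$.

This run has three parts. A short prescribed sequence of steps prepares some spare nodes. The population then follows the reference run scaled by $\varepsilon$, with the spare nodes absorbing the rounding errors. A second short prescribed sequence clears away what is left over. The middle part is long, so its steps cannot be prescribed, and we bound its probability by a change of measure.

Call a quantity *small* if it is at most $2^{O(s)}(\mu+\log N)$, with an absolute constant in the exponent. We choose $c$ so that $T$ and all small quantities below are at most $N^{0.01}$.

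### 3.1 The reference run

A *transition* is an ordered pair of states, its *reactants*. The two resulting states are its *products*, and it *uses* its reactants and products. Let $M$ be the matrix whose column for a transition is its effect on the configuration. We write $e_q$ for unit vectors and $|\cdot|$ for the $\ell_1$-norm.

The reference run has $m=NT$ steps and configurations $x=X_0,\dots,X_m=y$. The vector $\phi_t$ counts the occurrences of each transition in the first $t$ steps, so $X_t=x+M\phi_t$. We cut the run into at most $22T$ *blocks* of at most $N/20$ consecutive steps. The run is *regular* if the following hold.

- **(R1)** The configuration $y$ is stable with output $A$.
- **(R2)** Every step $t$ has a reactant $g$ with $X_{t-1}(g)\ge N^{0.3}$.
- **(R3)** For all $t$ and $q$, at most $2X_t(q)+O(\log N)$ steps of the current block, up to step $t$, use $q$.

**Lemma 4.** *The reference run is regular with probability at least $1/3$. In a regular run, if a transition occurs at least $N^{a+0.02}$ times by step $t$, where $a\ge0.1$, then every state it uses reaches count $N^a$ by step $t$.*

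Fix a regular run. Let $S$ be the set of states which reach count $N^{0.1}$, and let $\tau_p$ be the first step at which $p\in S$ does so. Let $G\subseteq S$ be the set of states which reach count $N^{0.3}$, and let $t_g$ be the first step at which $g\in G$ does so. Note that $A,B\in G$.

Put $H=\{q:y(q)\ge N^{0.15}\}$. A state $q$ is *harmless* if $y(q)\ge N^{0.1}$. A transition is *frequent* if it occurs at least $N^{0.15}$ times.

Let $\Delta=(s+1)4^s$. A *piece* consists of a number $j\le\Delta$ and a multiset $\psi$ of at most $\Delta$ transitions whose *result* $j(e_A+e_B)+M\psi$ is non-negative. A piece may need spare nodes to be executable. Small solutions of this kind, executed with a buffer of spare nodes, were used for threshold predicates by Czerner, Esparza and Leroux [8], and with size $2^{O(s)}$ by Bankhamer *et al.* [4].

**Lemma 5.** *(a) For each $g\in G$ there is a piece $\Pi_g$ whose result contains $g$ and contains only states which reach count $N^{0.2}$. Its transitions use only states $p\in S$ with $\tau_p\le t_g$.*

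*(b) For each $h\in H$ there is a piece $\Pi'_h$ whose result contains $h$. For each frequent transition $\beta$ there is a piece $\Pi'_\beta$ containing $\beta$. The results of these pieces contain only harmless states, and their transitions use only states in $S$.*

We build a set $D$ of *drainable* states, starting from $D=H$. Whenever a frequent transition has both products and one reactant in $D$, while its other reactant $d$ is outside $D$, we add $d$ and name this transition $\beta_d$. The next lemma is a version of the transition ordering lemmas of [7, 1].

**Lemma 6.** *Every state which reaches count $N^{0.2}$ is in $D$. In particular, $G\subseteq D$.*

### 3.2 Preparing and clearing the small population

Spare nodes cannot be produced carelessly. Their production may leave by-products, such as a second leader, which cannot be removed and have no place in $y$. We avoid this by copying disjoint parts of the genealogy of the reference run. Let $\kappa=2\Delta+\lceil C_2s^4\log N\rceil$, where $C_2$ is a large absolute constant.

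**Lemma 7.** *There is a small number $W$ such that for every regular run there are an input $x'$ with $x'(B)-x'(A)=\mu$ and a configuration $Y_0=\varepsilon x+z$ with the following properties.*

*(a) $Y_0$ is reachable from $x'$ in at most $W$ steps.*

*(b) $z\ge0$, $|z|\le W$, and $z(g)\ge\kappa-2$ for all $g\in G$.*

*(c) $Y_*=Y_0+M\lfloor\varepsilon\phi_m\rfloor$ is a configuration from which some $y'\le y$ is reachable in at most $W$ steps.*

### 3.3 Following the reference run

The small population has almost the same densities as the large one, so its scheduler picks transitions with almost the same probabilities. The next lemma shows that the discrepancy costs only a factor $e^{-O(W)}$ per unit of time.

**Lemma 8.** *Let $\mathcal R$ be a set of regular runs with the same $G$ and the same $Y_0$. Started from $Y_0$, the protocol visits the configuration $Y_*$ of some run in $\mathcal R$ with probability at least $\Pr(\mathcal R)^2e^{-O(WT)}$.*

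**Theorem 2.** *There are absolute constants $c,K>0$ such that the following holds for all large $N$ and all $s,T,\mu$ satisfying (1). Suppose that an $s$-state protocol, on the $N$-node input with margin 1 or 2 in favour of $A$, stabilizes on $A$ within time $T$ with probability at least $1/2$. Then there is an input with between $N^{0.6}$ and $2N^{0.6}$ nodes and margin $\mu$ in favour of $B$ on which it stabilizes on $A$ with probability at least*
$$\exp\big(-2^{Ks}(\mu+\log N)\,T\big).$$

**Corollary 1.** *Let $C$ be a large enough constant, $C\log^2N\le T\le N^c$ and $0<\delta\le\exp(-T^2)$. Consider the protocols which, on every input with $\sqrt N\le n\le N$ nodes, have error probability at most $\delta$ and stabilize on the correct answer within time $T$ with probability at least $1/2$. The least number of states of such a protocol is*
$$\Theta\big(\min\{\log\log(1/\delta),\ \log N\}\big).$$
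*The same holds for symmetric protocols, and with "w.h.p." in place of "with probability at least $1/2$".*

## Appendix

### A.1 Probabilistic tools

Let $V_1,V_2,\ldots\in[0,2]$ be adapted random variables, and let $E_t$ be the expectation of $V_t$ given the past. By convexity, for every real $\theta$,
$$\exp\Big(\theta\sum_{i\le t}V_i-\tfrac12(e^{2\theta}-1)\sum_{i\le t}E_i\Big) \tag{2}$$
is a supermartingale. The maximal inequality, with $\theta$ a small positive or negative constant, shows that w.h.p., simultaneously for all $t$,
$$0.99\sum_{i\le t}E_i-O(\log n)\le\sum_{i\le t}V_i\le1.01\sum_{i\le t}E_i+O(\log n). \tag{3}$$

We also use two known facts. A message which informed nodes pass on at each meeting reaches all nodes in $O(n\log n)$ steps w.h.p. [3, Lemma 2]. The Chernoff bounds for sampling with replacement also hold for sampling without replacement [12, Theorem 4].

### A.2 Proofs for Section 2

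**Proof of Lemma 1.** Let $B_i$ be the number of nodes which ever reach level $i$. Call a participation of an active node a *test* at its level. Each node is tested at most once per level. We apply (3) to the numbers of tests and of successful tests.

A test at level 0 succeeds with probability $(f-1)/(n-1)$, where $f$ nodes have not interacted yet. Considering separately the steps with $f>n/2$ and with $f\le n/2$ gives $n/5\le B_1\le0.8n$ w.h.p. The lower estimate here refers to the process without resets.

A test at level $i\ge1$ succeeds with probability at most $B_i/n$. Hence w.h.p.
$$B_{i+1}\le1.1B_i^2/n+O(\log n)\le\max\{1.2B_i^2/n,\ O(\log n)\}.$$
By induction, $B_L\le\max\{0.96^{2^{L-1}}n,\ O(\log n)\}$. This is at most $n^{1-\gamma}$, because $2^L\ge(\log N)/32$.

No level is reset before the junta is non-empty, so for non-emptiness we may ignore resets. W.h.p. each node has $L$ interactions within $O(n\log n)$ steps, and then all tests are over.

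Suppose that $B_i\ge u$ for a fixed $u\ge n^{2/3}$. At least $u/2$ tests at level $i$ take place while at least $u/2$ nodes have level $i$ or more. By (3), $B_{i+1}\ge u^2/(5n)$ w.h.p. Induction gives $B_i\ge5n\cdot5^{-2^i}$ for all $i\le L$. These bounds are at least $n^{2/3}$, since $2^L\le(\log N)/16\le(\log n)/8$. ∎

**Proof of Lemma 2.** (a) Let $\theta=n^\gamma$ and $\Phi=\sum_v\theta^{c(v)}$. Stop the process if the junta $J$ ever exceeds $n^{1-\gamma}$ nodes. When $u$ meets $v$, the term of $u$ grows by at most $\theta^{c(v)}$ if $u\notin J$, and by at most $\theta^{c(v)+1}$ if $u\in J$. The expected increase of $\Phi$ in one step is thus at most
$$\frac{2(n-1+\theta|J|)}{n(n-1)}\,\Phi\le\frac5n\,\Phi .$$
At step $t_j$ we have $\Phi\le n\theta^j$. By Markov's inequality, $\Phi$ reaches $\theta^{j+k-1}$ within $C_1n\log n$ further steps with probability at most $n\,e^{5C_1\log n}n^{-\gamma(k-1)}$. For large $k$ this allows a union bound over $j$.

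(b) The property $c(v)\ge j$ spreads by broadcast. By Lemma 1, the junta is non-empty at step $t_j+C_0n\log n$. W.h.p. a fixed member of it interacts in the next $C_0n\log n$ steps. If no clock exceeds $j$ at that moment, then all clocks equal $j$, and this member advances or takes a verdict. ∎

**Proof of Lemma 3.** The claim is trivial for $n<1000$. Otherwise divide the run into rounds of $R=\lfloor n/20\rfloor\ge n/21$ steps.

We maintain an integer $r$, initially 0. At the start of each round, move $r$ by at most 2 so that it is congruent to a most popular residue. Lift all residues into $\{r-2,\dots,r+2\}$, which gives (b). Call a node *stray* if its lift is $r\pm2$. Throughout a round, at least $n/5-2R\ge n/10$ nodes have lift $r$.

Let $\sigma_t$ be the number of strays just before step $t$, and put $Z=\sum_t\sigma_t/n$. Step $t$ is an alarm with conditional probability at least $\sigma_t/(5n)$. Hence
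$$\mathbf 1[\text{no alarm by step }t]\cdot\exp\Big(\sum_{i\le t}\frac{\sigma_i}{5n}\Big)$$
is a supermartingale. So the probability that there is no alarm and $Z>5\lambda$ is at most $e^{-\lambda}$.

Let $I$ be the total number of participations of strays. By (2) with $\theta=1$, we have $I\le6.4Z+\lambda$ except with probability $e^{-\lambda}$. We may therefore assume that $Z\le5\lambda$ and $I\le33\lambda$.

Let $I'$ be the number of strays at the start of a round, summed over all rounds. Each such node either participates as a stray in that round or remains a stray for all $R$ steps. Thus
$$I'\le I+nZ/R\le138\lambda<n/10.$$
A move of $r$ by 2 would create at least $n/10$ strays, so $r$ always moves by at most 1. When it moves, every node whose lift changes is a stray at the start of the new round. Within a round, the only slips are those of participating strays from $r+2$ to $r-2$. There are therefore at most $I+I'\le200\lambda$ slips, proving (c).

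Since $200\lambda<n$, some node never slips. Its lift is never negative, and any two lifts differ by at most 4. This proves (a). ∎

**Proof of Theorem 1.** Let $A$ be the majority opinion.

*Error probability.* With probability 1, every pair meets infinitely often and the four-state protocol stabilizes on $A$. The chain is finite, so almost every run whose outputs are eventually always $A$ stabilizes on $A$.

If some node fails, then eventually all fail, and the outcome is correct. It is also correct if no verdict is ever taken. In the remaining case all nodes eventually share one verdict, and no node holds the opposite vote. So an error requires that no node fails and that all $A$ votes disappear.

Give a node in phase $p$ the residue $\max\{p-\ell,0\}$. An alarm causes a failure. By Lemma 3 with $\lambda=\min\{2^{\ell-12}\mu,\ n/2000\}$, it suffices to show that an $A$ vote survives whenever the lifts exist.

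Define the *depth* of a node as its phase if this is less than $\ell$, and as $\ell$ plus its lift otherwise. A vote at depth $d$ has weight $2^{-d}$, halved if it is doubled, with sign $+$ for $A$ and $-$ for $B$. The total weight starts at $\mu$.

Nodes in the same phase have the same depth, and no vote is doubled in a canceling stage. So canceling and doubling preserve the total. So does a change of phase which increases the depth by 1, because only doubled votes pass to the next phase.

The total can change in just two ways. A node in a phase at least $\ell$ may slip. Alternatively, a node may pass from phase $\ell-1$ to phase $\ell$ with a non-zero lift. The latter happens at most once per node, and requires an earlier slip of that node which changed no weight. As lifts are at least $-4$, each such event changes the total by at most $2^{4-\ell}$. The total therefore always exceeds zero, since $200\lambda\cdot2^{4-\ell}<\mu$.

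In the variant where entering phase $\ell$ causes failure, the total equals $\mu$ throughout every run without failure. This variant never errs.

*Time.* Consider the unbounded version, where depth equals phase and the total weight is always $\mu$. Take $C_1$ much larger than $C_0$. By Lemma 2, until the first verdict all clocks lie in two consecutive stages, so no node fails. Moreover, before any node reaches the last tick of a stage, all nodes spend a common period of at least $(C_1-C_0)n\log n$ steps in that stage.

In the common period of the canceling stage of phase $p$, the $A$ votes outnumber the $B$ votes by $2^p\mu$. While there are more than $n/8$ votes $A$, each $B$ vote is canceled with probability at least $1/(4n)$ per step. So w.h.p. the period ends with no $B$ vote or with at most $n/4$ votes in all.

In the second case, at least $n/2$ nodes have no vote throughout the doubling stage. Each undoubled vote is then doubled with probability at least $1/n$ per step of the common period. W.h.p. all votes are doubled, and no verdict is taken at the end of this phase. Hence w.h.p. the first verdict is $A$ and is taken when no $B$ vote is left.

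This verdict is taken by a node about to leave some phase $p$, and $2^p\mu\le n$. Each phase lasts $O(n\log n)$ steps by Lemma 2(b). So the verdict comes at a step $t^*=O(n\log n\log(2n/\mu))$.

At step $t^*$ all nodes are in phase $p$ or later, and $t^*\le t_{2k(p+1)}+C_0n\log n$ by Lemma 2(b). By Lemma 2(a), no node reaches phase $p+2$ in the next $C_0n\log n$ steps, during which w.h.p. the verdict reaches all nodes. Then all phases are consistent, all verdicts are $A$, and there is no $B$ vote. This configuration is stable.

All phases stayed within two consecutive values, so the real protocol makes the same run. No phase exceeded $\log N+1$, so the error-free variant makes it too. ∎

### A.3 Proofs for Section 3.1

**Proof of Lemma 4.** Property (R1) has probability at least $1/2$. Property (R2) fails with probability at most $m(sN^{0.3})^2/(N(N-1))=o(1)$.

For (R3), fix $q$ and a block starting after step $t_0$. Over steps $t_0+1,\dots,t$, let $V^-$ count the participants which enter their interaction in state $q$, and let $V^+$ count those which leave it in state $q$. Throughout these steps the count of $q$ is at most
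$$X_{t_0}(q)+V^+=X_t(q)+V^-.$$
The conditional expectations of the increments of $V^-$ therefore sum to at most $(X_t(q)+V^-)/10$. By (3), w.h.p. $V^-\le X_t(q)/4+O(\log N)$ for all $t$ in the block. As $V^+\le X_t(q)+V^-$, a union bound over states and blocks gives (R3).

For the second claim, some block contains at least $N^{a+0.02}/(22T)\ge N^{a+0.01}/22$ of the occurrences. Apply (R3) at the last of them. ∎

**Proof of Lemma 5.** Consider the cone of non-negative real vectors $(j,j',\psi,w)$ satisfying the $s$ equations
$$j(e_A+e_B)+j'e_A+M\psi-w=0 .$$
Every column of this system has $\ell_1$-norm at most 4, so every minor has absolute value at most $4^s$. An extreme ray has at most $s+1$ non-zero coordinates. By Cramer's rule it has an integer generator of $\ell_1$-norm at most $\Delta$.

For each $t$ the cone contains $v_t=(x(B),\,x(A)-x(B),\,\phi_t,\,X_t)$. By Carathéodory's theorem, $v_t$ is a non-negative combination of at most $s^2+s+2$ such generators.

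Suppose that a coordinate of $v_t$ is at least $N^{a+0.01}$, where $a\ge0.1$. Since $(s^2+s+2)\Delta\le N^{0.01}$, some generator $(j,j',\psi,w)$ is positive in this coordinate and has coefficient at least $N^a$. Thus $N^a(j,j',\psi,w)\le v_t$. As $x(A)-x(B)\le2$, we must have $j'=0$. We obtain a piece with result $w$ such that
$$N^a\psi\le\phi_t\qquad\text{and}\qquad N^aw\le X_t .$$

For (a), take $t=t_g$ and $a=0.29$. For (b), take $t=m$ and $a=0.14$. The claims about the states used follow from Lemma 4. ∎

**Proof of Lemma 6.** Let $U_t$ be the number of nodes with states outside $D$ after step $t$. Since $H\subseteq D$, we have $U_m<sN^{0.15}$. Suppose that $U_t\ge N^{0.2}$ for some $t$, and take the last such $t$. Then $U_{t+1}\ge N^{0.2}-2$, and by (R2) no step after $t+1$ has both reactants outside $D$.

Any later step which decreases $U$ thus has one reactant outside $D$, while its other reactant and both products are in $D$. By the construction of $D$, its transition is not frequent. Hence $U_m\ge N^{0.2}-2-s^2N^{0.15}$, a contradiction. ∎

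### A.4 Proof for Section 3.2

**Proof of Lemma 7.** We bring in *fresh pairs*, each consisting of one $A$ node and one $B$ node, whenever we need them. At the end we put all of them into the input.

Suppose that at least $2\Delta$ nodes are present in every state used by a piece. Then we can *run* the piece by bringing in its $j$ pairs and applying its transitions in any order. The net effect is to add its result to the configuration. Since nodes are anonymous, we may regard all the other nodes as untouched.

*The genealogy.* Give identities to the nodes of the reference run. A *token* is a node during one of the periods into which its interactions divide the run. A token has a fixed state, and each step ends two tokens and begins two.

By (R2), one of the tokens ended by step $t$ has a state $g\in G$ with $t_g<t$. Call it the *partner*, and make the other ended token the parent of both new tokens. This defines a forest whose roots are the initial tokens. Each leaf is either a partner or a *final* token, that is, a node of $y$. Two tokens are *unrelated* if they are distinct and neither is an ancestor of the other.

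Some nodes of the small population will *represent* tokens with the same state. A representative has two possible moves.

- It can *skip* to a descendant token with the same state. This needs no interaction.
- If its token has children, it can *branch*. It interacts, as in the reference run, with an additional node in the state of the partner. The two nodes then represent the two children.

Both moves keep the represented tokens pairwise unrelated.

*Preparation.* Go through $p\in S$ in decreasing order of $\tau_p$. Mark $\kappa$ tokens with state $p$ which exist at time $\tau_p$ and are unrelated to all tokens marked before. This is possible because each earlier mark excludes at most one token existing at time $\tau_p$, and $s\kappa<N^{0.1}$.

The marked tokens and their ancestors form a subforest with at most $s\kappa$ leaves. It splits into at most $2s\kappa$ unbranched paths, each ending in a marked token or in a token with two children in the subforest.

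Represent each root of the subforest by one member of a fresh pair. A representative in the subforest skips to the last token of its path with the same state. Unless that token is marked, it then branches, and the rule is repeated for the children. Representatives outside the subforest wait. Each path causes at most $s$ branchings, so after at most $2s^2\kappa$ branchings all marked tokens are represented.

Perform these branchings in the order of the reference run. The one corresponding to step $t$ needs a node in a state $g$ with $t_g<t$. By then, the marked tokens of all states $p$ with $\tau_p\le t_g$ are represented, because they began before step $t$. By Lemma 5(a) we can run $\Pi_g$ and take the required node from its result. By Lemma 6, the rest of this result lies in $D$.

Finally, add $\lfloor\varepsilon N/2\rfloor$ pairs and $\mu$ further $B$ nodes. Call the configuration obtained $Y_0=\varepsilon x+z$. We have used a small number of steps, $z\ge0$ has small norm, and $z(p)\ge\kappa-2$ for all $p\in S$. Every node with a state outside $D$ is a representative.

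*The configuration $Y_*$.* By Lemma 4, a transition $\beta$ with $\lfloor\varepsilon\phi_m(\beta)\rfloor\ge1$ uses only states in $G$. So $Y_*$ agrees with $Y_0$ outside $G$, and in particular outside $D$. Moreover,
$$|Y_*(q)-\varepsilon y(q)-z(q)|\le2s^2\qquad\text{for all }q. \tag{4}$$
It follows that $Y_*$ is non-negative, has at least $2\Delta$ nodes in each state of $S$, and has only a small number of nodes outside $H$.

*Creating nodes.* While $Y_*$ is present, we can run all the pieces of Lemma 5(b). We claim that we can then *create* an additional node in any state $d\in D$, or *remove* such a node, leaving only nodes in harmless states as by-products.

For $d\in H$, creation runs $\Pi'_d$, and removal simply declares the node a by-product. For any other $d\in D$, let $\beta_d$ have reactants $d,u$ and products $u',u''$. The states $u,u',u''$ entered $D$ before $d$, so we can use recursion.

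- To remove $d$: create $u$, apply $\beta_d$, and remove $u'$ and $u''$.
- To create $d$: create $u'$ and $u''$, and run $\Pi'_{\beta_d}$ with one occurrence of $\beta_d$ left out. This adds the harmless result of the piece and replaces $u',u''$ by $d,u$. Then remove $u$.

The recursion is ternary and has depth at most $s$. Each operation therefore takes $2^{O(s)}$ steps and fresh pairs.

*Clearing.* We plan a sequence of interactions, each of which needs one additional node with a state in $D$.

First consider a node of $Y_*$ outside $D$. It represents a token. Let it skip to a deepest token with the same state in the subtree of this token, and branch unless that token is a leaf. Treat the children in the same way. No state repeats along a line of descent, so after fewer than $2^s$ branchings only leaves are represented. Keep the representatives of final tokens. The others represent partners, so their states are in $G\subseteq D$.

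Next *drain* these other nodes, and all nodes of $Y_*$ in $D\setminus H$. A node in $H$ needs no draining. To drain a node in a state $d\in D\setminus H$, apply $\beta_d$ and drain both products. This takes fewer than $2^s$ interactions per node.

The whole plan has a small number of interactions. We first create all the additional nodes it needs, while $Y_*$ is still intact, and then carry it out. Let $y'$ be the resulting configuration.

Every node of $y'$ is in a harmless state or represents a final token. These final tokens are distinct, because represented tokens are unrelated. So $y'(q)\le y(q)$ whenever $q$ is not harmless. If $q$ is harmless, then (4) gives $y'(q)\le\varepsilon y(q)+N^{0.01}\le y(q)$.

It remains to put all fresh pairs into the input $x'$. The small number of pairs used for clearing wait idle until they are needed, and we add them to $Y_0$, $z$ and $Y_*$. The margin of $x'$ is $\mu$, and (a)–(c) hold with a small $W$ which does not depend on the run. ∎

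### A.5 Proofs for Section 3.3

**Proof of Lemma 8.** The small population has $n=\varepsilon N+|z|$ nodes. For a configuration $X$, let $\pi_X(\beta)$ be the probability that the next transition is $\beta$.

*First experiment.* Generate the reference run, and *select* each step independently with probability $\varepsilon$. Let $\psi_t$ count the selected transitions up to step $t$, and put $Y_t=Y_0+M\psi_t$. A *record* lists the $m$ transitions and says which of them were selected. Let $P_1$ be the distribution of the record.

Let $\mathcal E$ be the set of records for which the run is in $\mathcal R$, $\psi_m=\lfloor\varepsilon\phi_m\rfloor$, and for all $t$ and $q$
$$|Y_t(q)-\varepsilon X_t(q)-z(q)|\le C_3s^2\Big(\sqrt{\varepsilon X_t(q)\log N}+\log N\Big). \tag{5}$$
Here $C_3$ is an absolute constant, independent of $C_2$. We claim that
$$P_1(\mathcal E)\ge\Pr(\mathcal R)\,N^{-O(s^2T)}. \tag{6}$$

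Fix a run in $\mathcal R$, and require $\psi_t=\lfloor\varepsilon\phi_t\rfloor$ at the end of every block. For a transition with $f$ occurrences in a block, this prescribes a value $i$ with $|i-\varepsilon f|<1$ for a binomial variable with parameters $f$ and $\varepsilon$. This value is a mode or is adjacent to one. A mode has probability at least $1/N$, and adjacent probabilities differ by a factor of at most $N^2$. These variables are independent, so the requirement is met with probability at least $N^{-66s^2T}$.

Condition on it. The selected occurrences of a transition $\beta$ in a block now form a uniformly random $i$-subset. If $f'$ occurrences in the block have taken place by step $t$, the number selected among them has mean within 1 of $\varepsilon f'$. By the Chernoff bound and a union bound, with probability at least $1/2$, for all $t$ and $\beta$,
$$|\psi_t(\beta)-\varepsilon\phi_t(\beta)|=O\big(\sqrt{\varepsilon f'\log N}+\log N\big).$$
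If $\beta$ uses $q$, then $f'\le2X_t(q)+O(\log N)$ by (R3). Since $Y_t-\varepsilon X_t-z=M(\psi_t-\varepsilon\phi_t)$, we obtain (5), and hence (6).

*Comparing the schedulers.* Fix a record in $\mathcal E$ and a step $t$. All selected transitions use only states in $G$, so $Y_t(q)=z(q)$ for $q\notin G$. For $q\in G$, put $\xi_q=\varepsilon X_t(q)$ and $\eta_q=Y_t(q)-1$.

The right side of (5) is at most $\xi_q/2+O(s^4\log N)$, while $z(q)\ge C_2s^4\log N$. For large $C_2$ it follows that
$$\eta_q\ge\frac{\xi_q+z(q)}2,\qquad \frac{(\xi_q-\eta_q)^2}{\eta_q}=O\Big(\frac{z(q)^2+s^4\xi_q\log N}{\xi_q+z(q)}\Big)=O(z(q)).$$
Also $\sum_{q\in G}\xi_q\le\varepsilon N$ and $\sum_{q\in G}\eta_q\ge n-|z|-s=\varepsilon N-s$. Therefore
$$\sum_{q\in G}\frac{\xi_q^2}{\eta_q}=\sum_{q\in G}\Big(2\xi_q-\eta_q+\frac{(\xi_q-\eta_q)^2}{\eta_q}\Big)\le\varepsilon N+O(W).$$
For $p,q\in G$ we have $\pi_{X_t}(p,q)\le\xi_p\xi_q/(\varepsilon^2N(N-1))$ and $\pi_{Y_t}(p,q)\ge\eta_p\eta_q/n^2$. Consequently
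$$\sum_{\beta\in G\times G}\frac{\pi_{X_t}(\beta)^2}{\pi_{Y_t}(\beta)}\le\Big(\frac{n\,(\varepsilon N+O(W))}{\varepsilon^2N(N-1)}\Big)^2\le1+O\Big(\frac W{\varepsilon N}\Big). \tag{7}$$

*Second experiment.* Again select each step with probability $\varepsilon$. In an unselected step, draw the transition from $\pi_X$ and apply it to $X$. In a selected step, draw it from $\pi_Y$ and apply it to both $X$ and $Y$. Abandon the experiment if it cannot be applied to $X$. Let $P_2(\omega)$ be the probability of the record $\omega$.

In this experiment the small population follows its own uniform scheduler, so it performs an initial part of a genuine run from $Y_0$. On $\mathcal E$ it ends in $Y_*$. It is thus enough to bound $P_2(\mathcal E)$ from below.

The ratio $P_1(\omega)^2/P_2(\omega)$ is a product with one factor per step. Fix a prefix of a record in $\mathcal E$, and sum the next factor over the one-step continuations which occur in $\mathcal E$. The unselected ones contribute at most $1-\varepsilon$. By (7), the selected ones contribute at most $\varepsilon+O(W/N)$. Summing from the last step backwards gives
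$$\sum_{\omega\in\mathcal E}\frac{P_1(\omega)^2}{P_2(\omega)}\le\big(1+O(W/N)\big)^{m}\le e^{O(WT)}.$$
By the Cauchy–Schwarz inequality, $P_2(\mathcal E)\ge P_1(\mathcal E)^2e^{-O(WT)}$. The lemma follows from (6), since $W\ge s^2\log N$. ∎

**Proof of Theorem 2.** There are at most $2^s(N+1)^s$ possible pairs $(G,Y_0)$. By Lemma 4, the regular runs sharing one of these pairs form a set $\mathcal R$ with $\Pr(\mathcal R)\ge N^{-2s}$. These runs also share the input $x'$, which is determined by its size and margin. Its size $\varepsilon N+|z|$ lies between $N^{0.6}$ and $2N^{0.6}$.

Every applicable transition has probability at least $N^{-2}$. By Lemma 7(a), the run from $x'$ reaches $Y_0$ with probability at least $N^{-2W}$. By Lemmas 8 and 7(c), with probability at least $N^{-4s}e^{-O(WT)}$ it then comes within $W$ steps of a stable configuration with output $A$. It takes those steps with probability at least $N^{-2W}$.

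By the strong Markov property these bounds multiply. Since $T\ge\log N$, their product is $e^{-O(WT)}$, and $W\le2^{O(s)}(\mu+\log N)$. ∎

**Proof of Corollary 1.** Put $\lambda=\ln(1/\delta)$, so that $\lambda\ge T^2\ge\log^4N$.

For the lower bound, either $s>c\log N$, or Theorem 2 with $\mu=1$ gives
$$\lambda\le2^{Ks+1}T\log N\le2^{Ks+1}\lambda^{3/4}.$$
In the latter case $s=\Omega(\log\lambda)$.

For the upper bound with $\lambda\le N^{1/3}$, use Theorem 1 with $\ell=\lceil\log\lambda\rceil+13$. The error probability is at most $2e^{-2\lambda}\le\delta$, and there are $O(\log\lambda+\log\log N)=O(\log\lambda)$ states. For $\lambda>N^{1/3}$, use the error-free variant, which has $O(\log N)$ states. Both protocols are symmetric and stabilize on the correct answer within time $C\log^2N$ w.h.p. ∎
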